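\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\Var{\operatorname{Var}}
\def\cQ{\mathcal Q}\def\cZ{\mathcal Z}\def\cU{\mathcal U}
\def\cP{\mathcal P}\def\cL{\mathcal L}\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\bf The efficiency bound for covariate-adjusted response-adaptive randomization with an ethical cap in each of arbitrarily many strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adjusted response-adaptive randomization (CARA) aims to protect each type of patient while estimating the average treatment effect efficiently. Xin and Ma (2024) showed that, with a fixed number of strata and a cap on the mean response in each, CARA attains the bound of Armstrong (2022). We determine what can be attained when the number of strata, and hence of caps, is arbitrary. We consider two arms, bounded responses, further covariates in a compact metric space, and caps that the control is known to meet with a margin. We find the exact local asymptotic minimax squared-error risk over all estimators and all CARA designs that respect the caps in expectation. Localization is in the distribution of stratum sizes and response laws, and the bound is the value of a convex optimization problem for a single stratum. One design attains it at every such distribution and meets every cap at every sample size. The bound equals Armstrong's when the strata are large, even with continuous covariates inside them. For positive conditional variances we give a necessary and sufficient condition for equality in general. The gap can be arbitrarily large when all strata are alike and the treatment has no effect. For fair binary responses, $\lambda$ expected patients per stratum and a margin $\delta$, the ratio of the two bounds has order $1+1/(\delta\sqrt{1+\lambda})$.
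\end{abstract}

\section{Introduction}

Precision medicine divides patients into ever finer groups, and a treatment that helps one group may harm another. An ethical requirement on a trial is therefore naturally stated for each group. A finer division gives more requirements, and fewer patients from whom to learn how to meet each one.

Response-adaptive randomization usually reconciles ethics and efficiency by optimization. One derives an optimal allocation (Rosenberger et al., 2001) and tracks its estimate, for example by the doubly-adaptive biased coin design (DBCD) of Hu and Zhang (2004). Covariate-adjusted response-adaptive randomization (CARA) lets the target depend on covariates; see Zhang et al. (2007), Fang and Ma (2026) and Tu and Hu (2026).

Armstrong (2022) proved that no sequential design improves on the variance bound of Hahn (1998), minimized over the permitted allocations. Bounds for prescribed allocations are given by Rafi (2023) and Bai et al. (2023). Designs that learn the allocation are studied by Hahn et al. (2011), Kato et al. (2020), Tabord-Meehan (2023) and Li and Simchi-Levi (2026), the last three with continuous covariates. Xin and Ma (2024) placed a cap on the mean response in each of finitely many strata, and showed that stratified DBCD attains Armstrong's constrained bound. They asked what happens with continuous covariates, and noted the further difficulty of high dimension. In these efficiency results the target allocation can be estimated consistently, so learning it costs nothing to first order. Many strata are treated by Xin et al. (2024) for covariate-adaptive randomization and by Zeng et al. (2024) for observational data, without response adaptation or ethical constraints.

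This paper finds the efficiency bound for any number of strata of any sizes, each with its own cap. We assume bounded responses, and a cap that is a continuous function of the stratum's control mean and exceeds that mean. Caps refer to expected responses. Continuous covariates are allowed within strata, without smoothness conditions. There are four results.
\begin{enumerate}
\item The local asymptotic minimax risk of every design that respects the caps, with any estimator, is at least the value $V$ of a one-stratum problem (Theorem \ref{lower}).
\item A single design meets all caps at every sample size and attains $V$ everywhere. For each fixed population it attains Armstrong's constrained bound (Theorem \ref{upper}).
\item For positive conditional variances, $V$ equals Armstrong's bound if and only if one fixed randomization and adjustment is optimal in almost all small strata and is safe whatever the response laws (Theorem \ref{compare}).
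\item In a homogeneous null population with binary responses, small strata cost nothing without caps. With caps they cost a factor whose order we find (Theorem \ref{null}).
\end{enumerate}

Several ideas in the proofs are classical. Treating the strata as draws from their empirical distribution goes back to Robbins (1951). Information bounds of this kind for nonadaptive data are studied by Pfanzagl (1993), Strasser (1996) and Zhang (2005). We also use the duality for unbiased estimation of Barankin (1949), the van Trees argument of Gill and Levit (1995), and extrapolation from a small sample in the spirit of Good and Toulmin (1956). Constraints relative to a default arm appear in conservative bandits (Wu et al., 2016).

Section 2 gives the framework, Section 3 the bound, and Section 4 the design that attains it. Section 5 studies the null population, and Section 6 concludes. Complete proofs are in the Appendix.

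\section{Framework}
\subsection{Setup}

Patient $i$ has a stratum $S_i\in\mathbb N$, further covariates $Z_i\in\cZ$, and potential responses $Y_i(0)$ under control and $Y_i(1)$ under treatment. Smaller responses are better.

\begin{assumption}
The vectors $(S_i,Z_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d.\ with an unknown law $P$, which may change with $n$. The space $\cZ$ is a fixed compact metric space, and $Y_i(w)\in[0,1]$.
\end{assumption}

A CARA design chooses $W_i\in\{0,1\}$ from $(S_i,Z_i)$, the data on earlier patients and independent randomization. It then observes $Y_i=Y_i(W_i)$. The target is $\tau(P)=E_P\{Y(1)-Y(0)\}$.

Let $\cQ$ be the set of pairs $Q=(Q_0,Q_1)$ of laws on $\cZ\times[0,1]$ with a common $\cZ$-marginal. It is compact under weak convergence. Stratum $s$ has probability $p_s$ and a pair $Q^s\in\cQ$, consisting of the laws of $(Z,Y(0))$ and $(Z,Y(1))$ given $S=s$. For $Q\in\cQ$, let $\bar\mu_w(Q)$ be the mean response on arm $w$, and let $\tau(Q)=\bar\mu_1(Q)-\bar\mu_0(Q)$. We write $\mu_w$ and $\sigma_w^2$ for the conditional mean and variance given $Z$, taken jointly measurable in $(Q,Z)$.

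\begin{assumption}
The cap of a stratum with laws $Q$ is $c(Q)=c\{\bar\mu_0(Q)\}$, where $c$ is a known continuous function on $[0,1]$ with $\delta=\min_u\{c(u)-u\}>0$.
\end{assumption}

Both assumptions are in force throughout. The choice $c(u)=u+\delta$ says that no stratum may fare worse than under control by more than $\delta$. The choice $c(u)=\max(c_0,u+\delta)$ gives a fixed cap $c_0$, as in Xin and Ma (2024), wherever the control meets $c_0$ with margin $\delta$. The choice $c(u)=u+1$ imposes no constraint.

The expected excess in stratum $s$ is
\[
e_s(P)=E_P\sum_{i=1}^n I\{S_i=s\}\{Y_i-c(Q^s)\}.
\]
A design is \emph{safe} if $e_s(P)\le0$ for all $s$ and $P$. A sequence of designs is \emph{asymptotically safe} on sets $\cP_n$ if $\sup_{P\in\cP_n}n^{-1}\sum_s e_s(P)_+\to0$. The lower bound needs only the second property, and our design has the first.

The \emph{type} of a stratum is $\theta=(\nu,Q)\in\Theta=[0,\infty]\times\cQ$, where $\nu$ is its expected size. The \emph{profile} $\Gamma_n(P)$ is the law on $\Theta$ that puts mass $p_s$ at $(np_s,Q^s)$. Since $\Theta$ is compact, every sequence of populations has a subsequence whose profiles converge weakly to some law $\Gamma$. A fixed $P$, or a sequence with $o(n)$ strata, gives $\Gamma(\nu=\infty)=1$. With $K$ equally likely strata and $n/K\to\lambda\in[0,\infty]$, we get $\Gamma(\nu=\lambda)=1$.

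\subsection{Optimal allocation with known response laws}

For a measurable allocation $\rho:\cZ\to[0,1]$, with $0/0=0$, put
\[
H(Q,\rho)=\Var_Q(\mu_1-\mu_0)+E_Q\Big(\frac{\sigma_1^2}{\rho}+\frac{\sigma_0^2}{1-\rho}\Big),\qquad
A(Q,\rho)=E_Q\{\rho\mu_1+(1-\rho)\mu_0\}.
\]
These are Hahn's variance and the mean response. Define
\begin{equation}\label{oracle}
v(Q)=\inf\{H(Q,\rho):A(Q,\rho)\le c(Q)\},\qquad
v(\Gamma)=\Var_\Gamma\tau(Q)+\int v(Q)\,d\Gamma .
\end{equation}
The number $v(P)=v\{\Gamma_n(P)\}$ does not depend on $n$. It is Armstrong's bound for the covariate $(S,Z)$ with one cap per stratum.

A \emph{coin} is a pair $\pi=(\rho,b)$ of measurable functions $\rho:\cZ\to(0,1)$ and $b:\cZ\to\mathbb R$. It assigns treatment with probability $\rho(Z)$ and records
\[
\phi_\pi=\Big\{\frac{W}{\rho(Z)}-\frac{1-W}{1-\rho(Z)}\Big\}\{Y-b(Z)\}.
\]
Its mean response is $C^\pi(Q)=A(Q,\rho)$. The statistic $\phi_\pi$ has conditional mean $\mu_1-\mu_0$, and expanding the square gives
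\begin{equation}\label{coin}
R^\pi(Q):=E_Q\phi_\pi^2-\tau(Q)^2=H(Q,\rho)+E_Q\frac{\{(1-\rho)\mu_1+\rho\mu_0-b\}^2}{\rho(1-\rho)}.
\end{equation}

An allocation satisfies $A(Q,\rho)\le c(Q)$ for \emph{all} $Q$ if and only if, everywhere,
\begin{equation}\label{rmax}
\rho\le\rho_{\max}:=\min\Big\{1,\ \inf_{u<1}\frac{c(u)-u}{1-u}\Big\}.
\end{equation}
For necessity take $Z$ constant, $Y(0)=u$ and $Y(1)=1$. For sufficiency note that $E_Q\{\rho(\mu_1-\mu_0)\}\le\rho_{\max}\{1-\bar\mu_0(Q)\}$.

\section{The efficiency bound for any number of strata}
\subsection{The bound}

Consider one stratum with laws $Q$ and $m$ patients. They arrive at the order statistics of $m$ independent uniform times in $[0,1]$. A \emph{rule} assigns each patient using independent randomization, the times and covariates seen so far, and the earlier assignments and responses. It is not told $m$ in advance. At time 1 it reports a statistic $D$, with $D=0$ if $m=0$. Put
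\[
R_m(Q)=\frac1m\Var_{m,Q}(D),\qquad C_m(Q)=\frac1mE_{m,Q}\sum_{j\le m}Y_j .
\]
We call the rule \emph{regular} if
\begin{itemize}
\item[(R1)] $E_{m,Q}D=m\tau(Q)$ for all $m$ and $Q$;
\item[(R2)] $R_m(Q)$ and $C_m(Q)$ extend continuously to $\{1,2,\dots,\infty\}\times\cQ$;
\item[(R3)] $\sup_{m,Q}m^{-2}E_{m,Q}\{D-m\tau(Q)\}^4<\infty$.
\end{itemize}
For example, a continuous coin with $D=\sum_j\phi_{\pi,j}$ is regular.

Let $\kappa_m(\nu)=e^{-\nu}\nu^{m-1}/(m-1)!$, with $\kappa_m(\infty)=0$. For finite $\nu$ set
\[
R(\nu,Q)=\sum_{m\ge1}\kappa_m(\nu)R_m(Q),\qquad C(\nu,Q)=\sum_{m\ge1}\kappa_m(\nu)C_m(Q).
\]
If the size $N$ is Poisson with mean $\nu$, then $E(NR_N)=\nu R$ and $E(NC_N)=\nu C$. For a regular rule, $R$ and $C$ extend continuously to $\Theta$, with values $R_\infty$ and $C_\infty$ at $\nu=\infty$. The rule is \emph{safe} if $C(\nu,Q)\le c(Q)$ on all of $\Theta$. Define
\begin{equation}\label{V}
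V(\Gamma)=\Var_\Gamma\tau(Q)+\inf\Big\{\int R\,d\Gamma:\ \text{the rule is regular and safe}\Big\}.
\end{equation}
Randomizing between regular rules averages $R$ and $C$, so this is a convex problem. Its value is finite, because the constant allocation $\rho_0=\min(\delta,1)/2$ has $C\le c-\delta/2$.

\begin{theorem}\label{lower}
Let $\Gamma$ be any law on $\Theta$, let $\cU$ be a weak neighborhood of $\Gamma$, and let $\cP_n(\cU)=\{P:\Gamma_n(P)\in\cU\}$. For all CARA designs that are asymptotically safe on $\cP_n(\cU)$, and all estimators $\hat\tau_n$,
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP_n(\cU)}nE_P\{\hat\tau_n-\tau(P)\}^2\ \ge\ V(\Gamma).
\]
\end{theorem}

\begin{proof}[Outline of proof]
The full proof is in Section A.1. We price the caps by a measure on $\Theta$ and draw the types independently from a tilted version of the profile. The van Trees inequality then splits into one term per stratum. Seen from one stratum, all the others act as external randomization. Each term is therefore at least the value of a one-stratum Bayesian bandit problem. A minimax argument over the tilt produces an unbiased rule, which we convert into a regular one.
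\end{proof}

\begin{remark}
The designs in Theorem \ref{lower} may share information across strata in any way, and the estimators may be biased. Conditions (R1)--(R3) serve only to describe the value of the bound.
\end{remark}

\subsection{When Armstrong's bound is achievable}

If $\sigma_0,\sigma_1>0$ almost surely, the first problem in \eqref{oracle} has an almost surely unique solution $\rho^*(Q,Z)$; see Section A.2. Put $b^*=(1-\rho^*)\mu_1+\rho^*\mu_0$. Below, almost sure statements refer to $(\nu,Q)\sim\Gamma$ and $Z$ drawn from $Q$.

\begin{theorem}\label{compare}
\begin{itemize}
\item[(i)] For every $\Gamma$ we have $V(\Gamma)\ge v(\Gamma)$, with equality if $\Gamma(\nu=\infty)=1$.
\item[(ii)] Suppose that $\sigma_0,\sigma_1>0$ almost surely. Then $V(\Gamma)=v(\Gamma)$ if and only if some coin $(\rho,b)$ with $\rho\le\rho_{\max}$ satisfies
\[
\rho^*(Q,Z)=\rho(Z),\qquad b^*(Q,Z)=b(Z)\qquad\text{almost surely on }\{\nu<\infty\}.
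\]
\item[(iii)] If $\Gamma(\nu=0)=1$, then $V(\Gamma)=\inf\{H(\bar Q,\rho):\rho\le\rho_{\max}\}$, where $\bar Q=\int Q\,d\Gamma$.
\end{itemize}
\end{theorem}

The proof is in Section A.2. Part (iii) describes caps on cells so fine that patients rarely share one. The best design then ignores the cells and uses the Neyman allocation for $Z$, truncated at the level that is safe without any data.

\begin{remark}
The function $v$ is upper semicontinuous (Lemma \ref{info}). Hence, if $V(\Gamma)>v(\Gamma)$, then $nE_P(\hat\tau_n-\tau)^2-v(P)$ stays above a positive constant along some sequence of populations near $\Gamma$, for every safe design and every estimator.
\end{remark}

\section{Efficient estimation under a safe CARA design}
\subsection{The design}

The space of continuous functions on $\Theta$ is separable. So there is a list $a_1,a_2,\dots$ of safe regular rules whose functions $R^{(1)},R^{(2)},\dots$ are uniformly dense among those of all safe regular rules. Put
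\[
v_j(\Gamma)=\Var_\Gamma\tau(Q)+\int R^{(j)}d\Gamma .
\]
Each $v_j$ is continuous, and $V=\inf_jv_j$. For each $k$ choose $\eps_k\in(0,1/4)$ such that, for $j\le k$, $x\in[1-2\eps_k,1]$ and $(\nu,Q)\in\Theta$,
\begin{equation}\label{epsk}
\eps_k\{1+\sup R^{(j)}\}\le1/k,\qquad |R^{(j)}(x\nu,Q)-R^{(j)}(\nu,Q)|\le1/k .
\end{equation}
The design with index $k$ has three steps.

(1) Treat each of the first $n_1=\lfloor\eps_kn\rfloor$ patients with probability $\rho_0$. From this start-up stage compute the estimates $\hat v_j\ge0$ of $v_j\{\Gamma_n(P)\}$, $j\le k$, given by Lemma \ref{pilot} with accuracy $1/k$. Select the rule with the smallest estimate, and call that estimate $\hat v$.

(2) If a stratum had more than $\sqrt n$ start-up patients, send its later patients independently and uniformly to $\lceil n^{1/4}\rceil$ cells. Every other stratum is one cell.

(3) Give the remaining patients, in order, the arrival times of a simulated Poisson process of rate $n'=n-n_1-n^{2/3}$. Run the selected rule afresh and independently in every cell. Patients whose time exceeds 1 receive the control.

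Let $N$ be the number of simulated times in $[0,1]$, and let $D_\ell$ be the report of cell $\ell$. The estimator is
\[
\hat\tau=\frac1N\sum_\ell D_\ell,
\]
truncated to $[-2,2]$. It is set to 0 if $N=0$ or $N>n-n_1$. For $n$ below a constant depending only on $c$, we use the allocation $\rho_0$ throughout.

\subsection{Safety and asymptotic variance}

\begin{theorem}\label{upper}
There is a sequence $k_n\to\infty$, depending only on $\cZ$ and $c$, for which this design has the following properties.
\begin{itemize}
\item[(i)] It is safe for every $n$.
\item[(ii)] For every $\Gamma$ and $\eps>0$ there is a neighborhood $\cU$ of $\Gamma$ such that
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP_n(\cU)}nE_P\{\hat\tau-\tau(P)\}^2\le V(\Gamma)+\eps .
\]
\item[(iii)] The bounded Lipschitz distance between $\mathcal N(0,\hat v)$ and the law of $\sqrt n\{\hat\tau-\tau(P)\}$ given the start-up stage tends to 0 in probability, uniformly in $P$.
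\item[(iv)] For every fixed $P$, $\hat v\to v(P)$ in probability and $\sqrt n\{\hat\tau-\tau(P)\}\xrightarrow{d}\mathcal N\{0,v(P)\}$. Moreover, $n^{-1}\sum_iI\{S_i=s\}\{Y_i-c(Q^s)\}\le o_P(1)$ for each $s$.
\end{itemize}
\end{theorem}

\begin{proof}[Outline of proof]
The full proof is in Section A.3. The simulated clock makes the cells independent copies of the experiment of Section 3.1. Every listed rule is safe and unbiased for every type, so a poor selection can only increase the variance. The selection needs only averages over strata, and these can be estimated even when no single stratum can be.
\end{proof}

Theorems \ref{lower} and \ref{upper} together show that $V(\Gamma)$ is the exact local asymptotic minimax risk at every $\Gamma$. They also show that exact safety costs no more than asymptotic safety.

\section{The cost of the caps in a null population}

Suppose there is no covariate $Z$, and let $c(u)=u+\delta$ with $0<\delta<1/2$. Let $Q^\circ$ have Bernoulli$(1/2)$ responses on both arms, and let $\Gamma_\lambda$ be the point mass at $(\lambda,Q^\circ)$. Equal allocation meets every cap in this population, so $v(\Gamma_\lambda)=1$. Without caps, Theorem \ref{compare}(ii) would give $V(\Gamma_\lambda)=1$ for every $\lambda$. Any loss is therefore due to the need to protect strata that might be harmed.

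\begin{theorem}\label{null}
For all $\lambda\in[0,\infty)$ and $\delta\in(0,1/2)$ we have $V(\Gamma_\lambda)>1$ and
\[
c_1\Big(1+\frac1{\delta\sqrt{1+\lambda}}\Big)\le V(\Gamma_\lambda)\le c_2\Big(1+\frac1{\delta\sqrt{1+\lambda}}\Big),
\]
where $c_1,c_2>0$ are absolute constants.
\end{theorem}

The proof is in Section A.4. As $\delta\to0$, coming within a constant factor of Armstrong's bound requires order $\delta^{-2}$ patients per stratum. For $1\ll\lambda\ll\delta^{-2}$, the rule in the proof experiments heavily in a random fraction of the strata, of order $\delta\sqrt\lambda$. In each of them it tends to stop as signs of harm accumulate. Thus it treats identical strata very differently, unlike a design that tracks a target proportion in each.

\section{Conclusion}

With one ethical cap per stratum, the attainable efficiency of CARA is given by \eqref{V}. The formula reduces to Armstrong's bound for large strata and to a truncated Neyman bound for vanishing strata. In between, it accounts for the cost of learning within each stratum what the cap allows.

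The results are limited to two arms, bounded and immediately observed responses, caps in expectation, and a control that meets the caps. We have no closed form for $V$ at general finite stratum sizes. The design establishes achievability, but we give no rate for $k_n$ and make no claim about its precision in small trials. Computing nearly optimal one-stratum rules is the natural next step.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20.

Fang, H. and Ma, W. (2026). CBARA: Covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565.

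Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{J. Bus. Econom. Statist.} 29.

Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Ann. Statist.} 32.

Kato, M., Ishihara, T., Honda, J. and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

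Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

Pfanzagl, J. (1993). Incidental versus random nuisance parameters. \emph{Ann. Statist.} 21.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}

Rosenberger, W. F., Stallard, N., Ivanova, A., Harper, C. N. and Ricks, M. L. (2001). Optimal adaptive designs for binary response trials. \emph{Biometrics} 57.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. \emph{Ann. Statist.} 24.

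Tabord-Meehan, M. (2023). Stratification trees for adaptive randomisation in randomised controlled trials. \emph{Rev. Econ. Stud.} 90.

Tu, F. and Hu, F. (2026). On the theory of covariate-adjusted response-adaptive designs in precision medicine. arXiv:2612.21358.

Wu, Y., Shariff, R., Lattimore, T. and Szepesv\'ari, C. (2016). Conservative bandits. \emph{Proc. ICML}.

Xin, J., Liu, H. and Ma, W. (2024). Inference under covariate-adaptive randomization with many strata. Preprint.

Xin, J. and Ma, W. (2024). On the achievability of efficiency bounds for covariate-adjusted response-adaptive randomization. arXiv:2411.16220.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Ann. Statist.} 33.

Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. \emph{Ann. Statist.} 35.
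\par}

\appendix
\section{Proofs of the Main Results}

The lemmas are in Appendix B, and their proofs do not use the theorems. Given $\Gamma$, let $\eta$ be the multiplier measure of Lemma \ref{mult}. For a rule $a$ write
\[
\cL(a)=\int R\,d\Gamma+\int C\,d\eta,\qquad
\cL_M(a)=\sum_{m\le M}\Big(\int\kappa_mR_m\,d\Gamma+\int\kappa_mC_m\,d\eta\Big).
\]
Let $\xi$ be the restriction of $\Gamma+\eta$ to $\{\nu=\infty\}$, and let $\gamma(Q)\in[0,1]$ be the density of $\Gamma$ with respect to $\xi$ there. Put
\[
J(Q)=\inf_{\pi}\big[\gamma(Q)R^\pi(Q)+\{1-\gamma(Q)\}C^\pi(Q)\big],\qquad \cL^\infty=\int J\,d\xi,
\]
where $\pi$ ranges over continuous coins. A rule is \emph{tame up to $M$} if, for each size $m\le M$, $D$ is bounded, (R1) holds, and $R_m$ and $C_m$ are continuous on $\cQ$.

\subsection{Proof of Theorem \ref{lower}}

\paragraph{Step 1: a nearby profile.}
Fix a small $\eps>0$ and an integer $M\ge1/\eps$ given by Lemma \ref{extend}. Round $z$ at random to a finite net using a continuous partition of unity. Round $y$ independently to a finite grid by linear interpolation. Choose both so that no point moves by more than $\eps$. This defines a continuous map $Q\mapsto Q^\flat$ into the polytope $\cQ^\flat$ of pairs supported on the grid. It preserves $\bar\mu_0$ and $\bar\mu_1$, and hence $\tau$ and $c$.

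Let $T(\nu,Q)=(\nu^\flat,Q^\flat)$, where $\nu^\flat$ is the point of $[1/M,M]$ nearest to $\nu$. Let $\Gamma^\circ$ be uniform on $[1,2]\times\cQ^\flat$, and put
\[
\eta'=\eta\circ T^{-1},\qquad
\Gamma'=(1-\eps)\,\Gamma\circ T^{-1}+\eps\,\frac{\eta'+\Gamma^\circ}{\eta(\Theta)+1}.
\]
As $\eps\to0$, $\Gamma'\to\Gamma$ weakly, so we may assume that $\Gamma'$ is interior to $\cU$. The density $u=d\eta'/d\Gamma'$ is bounded, and $\int c\,d\eta'=\int c\,d\eta$. Define
\[
\lambda^{-1}=\int\nu^{-1}d\Gamma',\qquad dG=\lambda\nu^{-1}d\Gamma',\qquad
\tau'=\int\tau\,d\Gamma',\qquad f(\theta)=\nu\{\tau(Q)-\tau'\}.
\]
Then $G$ is a probability law with $\int\nu\,dG=\lambda$ and $\int f\,dG=0$.

\paragraph{Step 2: a one-stratum game.}
A history is a finite sequence $h=(z_j,w_j,y_j)_{j\le m}$ of grid values and assignments, of length $|h|=m$. In a stratum of type $\theta$ with Poisson arrivals, its probability is $\omega(h)L_\theta(h)$, where
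\[
L_\theta(h)=\frac{e^{-\nu}\nu^m}{m!}\prod_{j\le m}Q_{w_j}(z_j,y_j).
\]
Here $\omega(h)\in[0,1]$ is the probability, over the times and the randomization, that the rule makes the assignments in $h$ when shown its covariates and responses. It does not depend on $\theta$. The set $\Omega$ of all such $\omega$ is convex, and its pointwise closure $\bar\Omega$ is compact. There are finitely many histories of each length, so every $\omega\in\bar\Omega$ still defines a law of $h$ with Poisson length.

For bounded $g$, let $\bar g(h)=\int gL_\theta(h)\,dG/\int L_\theta(h)\,dG$ be its posterior mean, which does not involve $\omega$. With $\theta\sim G$ and $h\sim\omega L_\theta$, define
\[
\Phi(g,\omega)=E\Big\{2f(\theta)g(\theta)-f(\theta)^2-\bar g(h)^2+u(\theta)\sum_jy_j\Big\},\qquad
\Phi^*=\sup_g\inf_{\omega\in\Omega}\Phi(g,\omega).
\]
We claim that
\begin{equation}\label{claim}
\Phi^*/\lambda-\int c\,d\eta\ \ge\ V(\Gamma)-o(1)\qquad(\eps\to0).
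\end{equation}
We may assume $\Phi^*<\infty$. The function $\Phi$ is concave and continuous in $g\in L^\infty(G)$. It is affine and continuous in $\omega$, because $\sum_h(1+|h|)L_\theta(h)$ is bounded for $\nu\le M$. For such a function on a product of convex sets, one of them compact, the infimum and supremum commute (Sion, 1958). Hence some $\bar\omega\in\bar\Omega$ has $\sup_g\Phi(g,\bar\omega)=\Phi^*$.

Work under $\bar\omega$, and let $B=\sup_g\{2E(fg)-E\bar g^2\}$, which is finite. Scaling $g$ gives $\{E(fg)\}^2\le B\,E\bar g^2$. By the Riesz representation theorem there is $\tilde D(h)$ with $E\tilde D^2\le B$ and $E(\tilde D\bar g)=E(fg)$ for all bounded $g$. Thus $E(\tilde D\mid\theta)=f(\theta)$ almost surely, and $D'=\tilde D+\tau'|h|$ has conditional mean $\nu\tau(Q)$.

Since $G$ dominates $\Gamma^\circ$, for almost every $Q\in\cQ^\flat$ we have
\[
\sum_{m\ge0}\frac{\nu^m}{m!}E_{m,Q}D'=\nu e^\nu\tau(Q)\qquad\text{for almost every }\nu\in[1,2].
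\]
Comparing coefficients gives $E_{m,Q}D'=m\tau(Q)$. Both sides are polynomials in $Q$, so this holds on all of $\cQ^\flat$. Let $R'_m,C'_m,R',C'$ be the functions of Section 3.1 computed from $(\bar\omega,D')$. The two terms in
\[
\tilde D-f=\{D'-|h|\tau(Q)\}+(|h|-\nu)\{\tau(Q)-\tau'\}
\]
are orthogonal, and $E(\tilde D-f)^2\le B-Ef^2$. Therefore
\begin{equation}\label{game}
\Phi^*/\lambda\ \ge\ \Var_{\Gamma'}\tau+\int R'd\Gamma'+\int C'd\eta'.
\end{equation}

We now pass to actual rules. For any $M'$, take $\omega\in\Omega$ close to $\bar\omega$ on the histories of length at most $M'$. Apply its assignment rule to the rounded data. On those histories report $D'\bar\omega/\omega$, read as 0 where $\bar\omega=0$. This rule is tame up to $M'$. As $\omega\to\bar\omega$, its $R_m(Q)$ and $C_m(Q)$ tend to $R'_m(Q^\flat)$ and $C'_m(Q^\flat)$, uniformly in $Q$ and $m\le M'$. This has two consequences.

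First, Lemma \ref{info}(c) gives $J(Q)\le\gamma R'_m(Q^\flat)+(1-\gamma)C'_m(Q^\flat)$ for every $m$. Averaging with the weights $\kappa_m(M)$,
\[
\cL^\infty\le\int_{\nu=\infty}R'\circ T\,d\Gamma+\int_{\nu=\infty}C'\circ T\,d\eta .
\]
Second, $\kappa_m(\nu)\le e^{1/M}\kappa_m(\nu^\flat)$ for $m\le M$. This is immediate for $\nu<1/M$, and $\kappa_m$ decreases on $[M,\infty)$. So some rule $a$, tame up to $M$, has
\[
\cL_M(a)\le e^{1/M}\Big(\int_{\nu<\infty}R'\circ T\,d\Gamma+\int_{\nu<\infty}C'\circ T\,d\eta\Big)+\eps .
\]
Lemmas \ref{mult} and \ref{extend} now give
\[
V(\Gamma)-\Var_\Gamma\tau+\int c\,d\eta\ \le\ \frac{e^{1/M}}{1-\eps}\Big(\int R'd\Gamma'+\int C'd\eta'\Big)+2\eps .
\]
With \eqref{game} and $\Var_{\Gamma'}\tau\to\Var_\Gamma\tau$, this proves \eqref{claim}.

\paragraph{Step 3: a prior on populations.}
Fix a bounded $g$. Centering $g$ under $G$ increases $\Phi$ by $(\int g\,dG)^2$, so we assume $\int g\,dG=0$. Put $d=g-f$ and $K=\lceil(n+n^{2/3})/\lambda\rceil$. Draw $t$ from the density $\varpi(t)=n^{2/5}\cos^2(\pi n^{2/5}t/2)$ on $|t|\le n^{-2/5}$, whose Fisher information is $O(n^{4/5})$. Given $t$, draw $\theta_s=(\nu_s,Q^s)$, $s\le K$, independently from $G_t=(1+td)G$.

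Let $\Lambda=\sum_s\nu_s$ and $F=\sum_sf(\theta_s)$. Let $P$ have $p_s=\nu_s/\Lambda$ and laws $Q^s$, with potential responses independent given $(S,Z)$. Then $\tau(P)=\tau'+F/\Lambda$.

Let the patients of stratum $s$ arrive on $[0,1]$ at rate $\nu_s$, independently across strata. Given the types, these patients are the first $N$ terms of an i.i.d.\ sequence from $P$, with $N$ an independent Poisson variable of mean $\Lambda$. Run the given design on the first $n$ terms, and give the control to later ones. We may assume $|\hat\tau_n|\le1$. Put $\hat F=n(\hat\tau_n-\tau')I\{N\ge n\}$.

By Hoeffding's inequality and Poisson tail bounds, outside an event of probability $O(n^{-5})$,
\[
P\in\cP_n(\cU),\qquad |\Lambda-n|\le2n^{2/3},\qquad n\le N\le n+2n^{2/3},\qquad F=O(n^{3/5}).
\]
When these hold, $n\{\hat\tau_n-\tau(P)\}=\hat F-F+O(n^{4/15})$. Hence the lower limit in the theorem is at least $\liminf n^{-1}E(\hat F-F)^2$.

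\paragraph{Step 4: the information inequality.}
The data consist of the randomization and all observations up to time 1. Let $h_s$ be the history of stratum $s$. The likelihood of the types is proportional to $\prod_sL_{\theta_s}(h_s)$, whatever the design. So the types are independent given $t$ and the data. The likelihood of $t$ relative to $0$ is $\ell_t=\prod_s\{1+t\bar d(h_s)\}$, and
\[
F_t:=E(F\mid t,\text{data})=\sum_s\frac{\bar f+t\,\overline{fd}}{1+t\bar d}(h_s).
\]
Let $\Psi=\partial_t\log\{\varpi(t)\ell_t\}$. Integration by parts in $t$ gives $E\{(\hat F-F_t)\Psi\}=E\partial_tF_t$. Therefore
\[
E(\hat F-F)^2\ge E\Var(F\mid t,\text{data})+2E\partial_tF_t-E\Psi^2 .
\]
The functions $f$ and $d$ are bounded, and $|t|\le n^{-2/5}$. Up to $o(n)$, the three expectations on the right are
\[
\sum_sE(\overline{f^2}-\bar f^2)(h_s),\qquad
\sum_sE(\overline{fd}-\bar f\bar d)(h_s),\qquad
\sum_sE\,\bar d(h_s)^2 .
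\]
For the last one we used $E(\partial_t\log\ell_t)^2=-E\partial_t^2\log\ell_t$. Since $g=f+d$,
\begin{equation}\label{vt}
E(\hat F-F)^2\ge\sum_sE\big(\overline{2fg-f^2}-\bar g^2\big)(h_s)-o(n).
\end{equation}
Asymptotic safety gives $E\sum_su(\theta_s)e_s(P)\le o(n)$, because $u$ is bounded and nonnegative. As $E|N-n|=o(n)$,
\begin{equation}\label{cost}
E\sum_{i\le N}u(\theta_{S_i})Y_i\le E\sum_su(\theta_s)\nu_sc(Q^s)+o(n)=n\int c\,d\eta+o(n).
\end{equation}

Given $t$, the arrivals, covariates and potential responses of the other strata are independent of stratum $s$. Regard them as randomization. The design then acts on stratum $s$ as a rule, so $(\theta_s,h_s)$ has law $G_t(d\theta)\,\omega_{s,t}(h)L_\theta(h)$ for some $\omega_{s,t}\in\Omega$. Replacing $G_t$ by $G$ changes the contribution of stratum $s$ to \eqref{vt} and \eqref{cost} by $O(|t|)$. Combining the two inequalities,
\[
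E(\hat F-F)^2\ge K\inf_{\omega\in\Omega}\Phi(g,\omega)-n\int c\,d\eta-o(n).
\]
Divide by $n$ and let $n\to\infty$. Then take the supremum over $g$, apply \eqref{claim}, and let $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{compare}}

(i) Take a safe regular rule and a type with $\nu<\infty$. Let $\rho_m$ be as in Lemma \ref{info}(a), and put $\bar\rho=\sum_m\kappa_m(\nu)\rho_m$. Then $A(Q,\bar\rho)=C(\nu,Q)\le c(Q)$. By convexity, $R(\nu,Q)\ge H(Q,\bar\rho)\ge v(Q)$. Continuity in $\nu$ extends $R\ge v$ to $\nu=\infty$, so $V(\Gamma)\ge v(\Gamma)$. If $\Gamma(\nu=\infty)=1$, Lemma \ref{suff} with the coin $(\rho_0,0)$ gives equality.

For the other parts, consider a safe regular rule at size $m=1$. Let $\rho(z)$ be its treatment probability, and let $d_w(z,y)=E\{DI(W=w)\mid Z=z,Y(w)=y\}$. For degenerate $Q$, (R1) reads $d_1(z,y_1)+d_0(z,y_0)=y_1-y_0$. Hence $d_1(z,y)=y-b(z)=-d_0(z,y)$ for some $b$, which forces $0<\rho<1$. By the Cauchy--Schwarz inequality, safety at $\nu=0$ and \eqref{rmax}, the coin $\pi=(\rho,b)$ satisfies
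\begin{equation}\label{single}
R_1\ge R^\pi,\qquad C_1=C^\pi,\qquad\rho\le\rho_{\max}.
\end{equation}
Also, $E_Q\phi_\pi^2$ is linear in $Q$. So for every coin and every law $\Gamma$,
\begin{equation}\label{pool}
\Var_\Gamma\tau+\int R^\pi d\Gamma=R^\pi(\bar Q).
\end{equation}

(iii) The lower bound follows from \eqref{single}, \eqref{pool} and \eqref{coin}. Continuous coins with $\rho\le\rho_{\max}$ are safe regular rules, so \eqref{pool} and Lemma \ref{info}(b) give the upper bound.

(ii) For $\zeta\ge0$, the function
\[
\psi(x)=\frac{\sigma_1^2}{x}+\frac{\sigma_0^2}{1-x}+\zeta\{x\mu_1+(1-x)\mu_0\}
\]
is strictly convex and has a unique minimizer $\rho_\zeta\in(0,1)$. The mean response $A(Q,\rho_\zeta)$ is continuous and nonincreasing in $\zeta$, with limit $E_Q\min(\mu_0,\mu_1)<c(Q)$. Take the least $\zeta=\zeta(Q)$ for which it is at most $c(Q)$. Then $\zeta\{A(Q,\rho_\zeta)-c(Q)\}=0$. Hence $\rho^*=\rho_\zeta$ is the unique solution of \eqref{oracle}, and for every $\rho$,
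\[
H(Q,\rho)+\zeta\{A(Q,\rho)-c(Q)\}-v(Q)=E_Q\{\psi(\rho)-\psi(\rho^*)\}\ge0 .
\]
For a safe regular rule and finite $\nu$, we have $R-v\ge\sum_m\kappa_m\{R_m+\zeta(C_m-c)-v\}$. Every term is nonnegative by Lemma \ref{info}(a). Keeping the first, and using \eqref{single} and \eqref{coin},
\[
R(\nu,Q)-v(Q)\ge e^{-\nu}E_Q\Big[\psi(\rho)-\psi(\rho^*)+\frac{\{(1-\rho)\mu_1+\rho\mu_0-b\}^2}{\rho(1-\rho)}\Big].
\]
If $V(\Gamma)=v(\Gamma)$, the $\Gamma$-integral of the right side tends to 0 along a sequence of coins $(\rho_k,b_k)$ with $\rho_k\le\rho_{\max}$. Along a subsequence, $\rho_k(Z)\to\rho^*$ and $b_k(Z)\to b^*$ almost surely on $\{\nu<\infty\}$. Use the limit where it exists in $(0,1)\times\mathbb R$, and $(\rho_0,0)$ elsewhere. This is the required coin.

Conversely, let $\pi=(\rho,b)$ be such a coin. By (i) we may assume $\Gamma(\nu<\infty)>0$. Let $\Gamma_f$ be $\Gamma$ conditioned on $\nu<\infty$, with mean $\bar Q_f$. Then $R^\pi(Q)=v(Q)$ almost surely under $\Gamma_f$. Lemma \ref{info}(b) gives continuous coins $\pi_k$ with $\rho_k\le\rho_{\max}$ and $\limsup R^{\pi_k}(\bar Q_f)\le H(\bar Q_f,\rho)\le R^\pi(\bar Q_f)$. By \eqref{pool}, $\limsup\int R^{\pi_k}d\Gamma_f\le\int v\,d\Gamma_f$. Lemma \ref{suff} now gives $V(\Gamma)\le v(\Gamma)$. \qed

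\subsection{Proof of Theorem \ref{upper}}

Put $n_2=n-n_1$. Consider the ideal trial in which step (3) enrolls exactly $N$ patients. It agrees with the real trial on the first $\min(N,n_2)$ of them. Given the start-up stage, its cells are independent Poisson strata. Cell $\ell$ has rate $\nu_\ell=n'p_\ell$, where $p_\ell$ is its probability, and the laws $Q^\ell$ of its stratum.

(i) Start-up patients have nonpositive expected excess. In the ideal trial, cell $\ell$ has expected excess $\nu_\ell\{C(\nu_\ell,Q^\ell)-c(Q^\ell)\}\le0$. The real trial omits $(N-n_2)_+$ patients and adds $(n_2-N)_+$ controls, and $N$ is independent of the patients. With $B=1+\max|c|$,
\[
e_s(P)\le p_s\{B\,E(N-n_2)_+-\delta E(n_2-N)_+\}\le p_s(B\sqrt n-\delta n^{2/3}).
\]
This is nonpositive once $n$ exceeds a constant depending only on $c$. For smaller $n$ the allocation $\rho_0$ is safe.

(ii) and (iii). First fix $k$. All limits are uniform in $P$, and the constants in $O(1/k)$ are absolute. The start-up count of stratum $s$ exceeds $\sqrt n$ with probability at most $(en_1p_s/\sqrt n)^{\sqrt n}$. Summed over strata with $n_1p_s<\sqrt n/6$, this is at most $e\sqrt n\,2^{1-\sqrt n}$. At most $\sqrt n$ strata have $n_1p_s>2\sqrt n$, and each stays unsplit with probability at most $e^{-\sqrt n/4}$. Together with Lemma \ref{pilot}, this shows that the following hold with probability tending to 1:
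\begin{itemize}
\item every cell has $\nu_\ell=O(n^{3/4})$;
\item every cell of a split stratum has $\nu_\ell$ at least a constant times $n^{1/4}$;
\item $|\hat v_j-v_j\{\Gamma_n(P)\}|\le1/k$ for all $j\le k$.
\end{itemize}
Call this event $\mathcal E$.

Condition on the start-up stage, and let $a_j$ be the selected rule. Let $N_\ell$ be the size of cell $\ell$ in the ideal trial, and put $X_\ell=D_\ell-\tau(P)N_\ell$. By (R1), $\sum_\ell EX_\ell=0$ and
\[
s_n^2:=\frac1{n'}\sum_\ell\Var X_\ell=\sum_\ell p_\ell\big[R^{(j)}(\nu_\ell,Q^\ell)+\{\tau(Q^\ell)-\tau(P)\}^2\big]\le1+\sup R^{(j)}.
\]
On $\mathcal E$, apply \eqref{epsk} to unsplit strata and continuity at $\nu=\infty$ to split ones. This gives $s_n^2=\hat v+O(1/k)+o(1)$.

By (R3), $E(X_\ell-EX_\ell)^4\le B_k(\nu_\ell+\nu_\ell^2)$ for a constant $B_k$. On $\mathcal E$ these moments sum to $o(n^2)$. By Lyapunov's theorem, the law of $\sum_\ell X_\ell/\sqrt{n'}$ is within $o(1)$ of $\mathcal N(0,s_n^2)$ in bounded Lipschitz distance. Along subsequences with $s_n\to0$ this is immediate.

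Outside an event of probability $o(1/n)$, we have $N\le n_2$ and $|N/n'-1|\le n^{-1/4}$. There, before truncation, $\hat\tau-\tau(P)=\sum_\ell X_\ell/N$. The first part of \eqref{epsk} controls the factor $n/n'$, so
\[
nE_P\{\hat\tau-\tau(P)\}^2\le\min_{j\le k}v_j\{\Gamma_n(P)\}+O(1/k)+o(1).
\]
Similarly, on $\mathcal E$ the distance in (iii) is $O(k^{-1/2})+o(1)$. Let $k_n\to\infty$ so slowly that all the $o(1)$ terms and the probability of $\mathcal E^c$ are eventually at most $1/k_n$. This proves (iii). It also proves (ii), since each $v_j$ is continuous and $V=\inf_jv_j$.

(iv) For fixed $P$, the profiles converge to a law $\Gamma$ carried by $\{\nu=\infty\}$, with $v(\Gamma)=v(P)$. Theorem \ref{compare}(i) gives $v_j\{\Gamma_n(P)\}\ge v(P)$ and $\inf_jv_j(\Gamma)=v(P)$. Hence $\hat v\to v(P)$ in probability, and (iii) gives the normal limit. On $\mathcal E$, the realized excess of stratum $s$ in step (3) of the ideal trial has nonpositive conditional mean. Its conditional variance is at most $B^2\sum_\ell(\nu_\ell+\nu_\ell^2)=o(n^2)$. The remaining patients contribute $o_P(n)$. \qed

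\subsection{Proof of Theorem \ref{null}}

Here $\rho^*=1/2>\delta=\rho_{\max}$, so $V(\Gamma_\lambda)>1$ by Theorem \ref{compare}.

\emph{Lower bound.} Put $m_0=1+2\lambda$ and $\Delta=1/(4\sqrt{m_0})$. Let $Q^\Delta$ be $Q^\circ$ with the treatment mean raised to $1/2+\Delta$. Take a safe regular rule and a size $m\le m_0$. Let $N_1$ be the number treated, and let $\rho_m^\circ$ and $\rho_m^\Delta$ be the means of $N_1/m$ under the two laws.

Write the response of the $i$th treated patient as $(1+\epsilon_i)/2$, where $(\epsilon_i)$ is an i.i.d.\ sequence of signs, and put $B_i=\epsilon_1+\dots+\epsilon_i$. The event $\{N_1\ge i\}$ depends on the signs only through the first $i-1$. Therefore
\[
E^\Delta N_1=\sum_{i\le m}E^\circ\big[I\{N_1\ge i\}\exp\{\alpha B_{i-1}-\beta(i-1)\}\big],
\]
where $\alpha=\operatorname{artanh}(2\Delta)\le2/(3\sqrt{m_0})$ and $\beta=-\frac12\log(1-4\Delta^2)\le1/(6m_0)$. Optional stopping gives
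\[
E^\circ[I\{N_1\ge i\}B_{i-1}^2]\le E^\circ B^2_{(i-1)\wedge N_1}\le E^\circ N_1 .
\]
Give the index $i\le m$ and the sample point the joint weight $I\{N_1\ge i\}/E^\circ N_1$. Under this probability measure, $B_{i-1}^2$ has mean at most $m$. Jensen's inequality then gives $\rho_m^\Delta\ge\rho_m^\circ e^{-\alpha\sqrt m-\beta m}\ge\rho_m^\circ/e$.

Safety at $(\lambda,Q^\Delta)$ implies $\Delta\sum_{m\le m_0}\kappa_m(\lambda)\rho_m^\Delta\le\delta$. Hence $\sum_{m\le m_0}\kappa_m(\lambda)\rho_m^\circ\le4e\delta\sqrt{m_0}$. Markov's inequality gives $\sum_{m\le m_0}\kappa_m(\lambda)\ge1/2$, and Lemma \ref{info}(a) gives $R_m(Q^\circ)\ge1/(4\rho_m^\circ)$. By the Cauchy--Schwarz inequality,
\[
V(\Gamma_\lambda)\ge\frac1{64e\,\delta\sqrt{1+2\lambda}}.
\]
Together with $V(\Gamma_\lambda)>1$, this is the lower bound.

\emph{Upper bound.} The coin $\pi=(\delta,1/2)$ is safe and has $R^\pi(Q^\circ)\le1/(2\delta)$. This settles $\lambda<4$. For $\lambda\ge4$ put $k=\lfloor\lambda/4\rfloor$ and $q=\min(1,\delta\sqrt k/3)$. We use random truncation with inverse weighting, as in Rhee and Glynn (2015). For $j\le k$ define
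\[
X_j=Y_{k+1+j}(1)-Y_{1+j}(0),\qquad M_j=\max_{0\le i\le j}(X_1+\dots+X_i),\qquad
r_j=\frac q{1+M_{j-1}^2/k}.
\]
Let $U$ be uniform on $[0,1]$. Assign patient 1 by the coin $\pi$. Treat patient $k+1+j$ if and only if $U\le r_j$, and give all others the control. This uses only observed data, because $r_j$ is nonincreasing. Report
\[
D=m\phi_{\pi,1}\quad(m\le2k),\qquad
D=\frac mk\sum_{j\le k}\frac{I\{U\le r_j\}}{r_j}X_j\quad(m>2k).
\]
Since $X_j$ has mean $\tau(Q)$ and is independent of $(U,r_j)$, (R1) holds. The $r_j$ are continuous in the responses and at least $q/(1+k)$, so the rule is tame up to every $M$.

To check safety, note that $m\{C_m(Q)-\bar\mu_0(Q)\}=\tau(Q)EN_1$. This is at most $\delta$ if $\tau(Q)\le0$ or $m\le k+1$. Otherwise it is at most $\delta+E\sum_{j\le k}r_jX_j$. Summation by parts and $0\le M_j-M_{j-1}\le1$ give, for every path,
\[
\sum_jr_jX_j\le\sum_jr_j(M_j-M_{j-1})\le q\Big(1+\int_0^\infty\frac{dx}{1+x^2/k}\Big)\le3q\sqrt k\le\delta k .
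\]
So $C_m(Q)\le c(Q)$ for all $m$ and $Q$.

Under $Q^\circ$, the $X_j$ have mean 0 and variance $1/2$. Doob's inequality gives $E(1/r_j)\le3/q$. Hence $R_m(Q^\circ)\le3m/(2kq)$ for $m>2k$, while $R_m(Q^\circ)\le k/\delta$ for $m\le2k$. Since $\sum_{m\le2k}\kappa_m(\lambda)\le e^{-\lambda/8}$, Lemma \ref{suff} gives
\[
V(\Gamma_\lambda)\le\frac{3(1+\lambda)}{2kq}+\frac{\lambda e^{-\lambda/8}}{4\delta}
\le c_2\Big(1+\frac1{\delta\sqrt{1+\lambda}}\Big).
\]
\qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{mult}
For every $\Gamma$ there is a finite measure $\eta\ge0$ on $\Theta$ such that
\[
V(\Gamma)=\Var_\Gamma\tau+\inf_{a\ \mathrm{regular}}\cL(a)-\int c\,d\eta .
\]
\end{lemma}
\begin{proof}
We use the multiplier theorem of Luenberger (1969, Section 8.3). If a convex program with finite value has a feasible point whose constraint lies in the interior of the negative cone of a normed space, then its value equals the unconstrained infimum of the Lagrangian for some positive continuous functional. The pairs $(R,C)$ of regular rules form a convex set of continuous functions on $\Theta$. The coin $(\rho_0,0)$ has $C-c\le-\delta/2$. Finally, a positive functional on the continuous functions on $\Theta$ is a finite measure.
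\end{proof}

Part (a) of the next lemma is a version of the average-propensity inequality of Li and Simchi-Levi (2026).

\begin{lemma}\label{info}
\begin{itemize}
\item[(a)] Suppose that a rule satisfies (R1) at size $m$ and that $R_m(Q)<\infty$. Then some allocation $\rho_m$, depending on $Q$, has $C_m(Q)=A(Q,\rho_m)$ and $R_m(Q)\ge H(Q,\rho_m)$.
\item[(b)] Let $Q\in\cQ$, $x\in(0,1]$ and $0\le\rho\le x$. There are continuous coins $\pi_k$ with $\rho_k\le x$, $C^{\pi_k}(Q)\to A(Q,\rho)$ and $\limsup R^{\pi_k}(Q)\le H(Q,\rho)$.
\item[(c)] We have $J\le\gamma v+(1-\gamma)c$, and $J\le\gamma R_m+(1-\gamma)C_m$ in the setting of (a). The functions $v(Q)$ and $v(\Gamma)$ are bounded and upper semicontinuous.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\rho_m(z)=m^{-1}\sum_jP(W_j=1\mid Z_j=z)$. The formula for $C_m$ follows by conditioning. For $\eps>0$ take the bounded scores
\[
s=\mu_1-\mu_0-\tau(Q),\qquad s_1=\frac{y-\mu_1}{\rho_m+\eps},\qquad s_0=-\frac{y-\mu_0}{1-\rho_m+\eps}.
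\]
Multiply the law of $Z$ by $1+ts$, and the conditional law of $Y(w)$ by $1+ts_w$. The likelihood ratio of the data is a polynomial in $t$ with bounded coefficients. Its derivative at 0 is the martingale sum $\Sigma=\sum_j\{s(Z_j)+s_{W_j}(Z_j,Y_j)\}$.

Let $H_\eps$ be $H(Q,\rho_m)$ with $\eps$ added to both denominators. Differentiating (R1) gives $\operatorname{Cov}(D,\Sigma)=mH_\eps$. Also $E\Sigma^2=mE_Q\{s^2+\rho_ms_1^2+(1-\rho_m)s_0^2\}\le mH_\eps$. Hence $\Var D\ge mH_\eps$. Let $\eps\downarrow0$.

(b) Replace $\rho$ by $(1-t)\rho+tx/2$, which is bounded away from 0 and 1. This multiplies $H$ by at most $1/(1-t)$ and changes $A$ by at most $t$. Choose $b\in[0,1]$ to cancel the last term of \eqref{coin}. Approximate both functions in probability by continuous functions with the same bounds, and use bounded convergence. Then let $t\downarrow0$.

(c) The inequalities follow from (a) and (b). If $\rho$ is feasible in \eqref{oracle}, then $(1-t)\rho$ is strictly feasible, and $H$ is multiplied by at most $1/(1-t)$. So, by (b) and \eqref{coin}, $v(Q)$ is the infimum of $R^\pi(Q)$ over continuous coins with $C^\pi(Q)<c(Q)$. This gives upper semicontinuity, and the coin $(\rho_0,0)$ gives boundedness. Both properties pass to $v(\Gamma)$.
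\end{proof}

\begin{lemma}\label{extend}
For every $\eps>0$ there are arbitrarily large $M$ with the following property. For each rule $a$ that is tame up to $M$, some regular rule $\tilde a$ has $\cL(\tilde a)\le\cL_M(a)+\cL^\infty+\eps$.
\end{lemma}
\begin{proof}
By separability, the infimum defining $J$ may be taken over countably many continuous coins. By dominated convergence, a finite list $\pi_1,\dots,\pi_I$ approximates $\cL^\infty$ as closely as we wish. Approximate the indicators of the minimizing index in $L^1(\xi)$ by a probability vector $(\alpha_i)$ that is continuous on all pairs of laws.

Let $\hat Q$ be the pair of empirical laws of $k$ patients assigned by a fair coin, with a fixed law for an empty arm. Then $\bar\alpha_i(Q)=E_Q\alpha_i(\hat Q)$ is continuous in $Q$, and it tends to $\alpha_i(Q)$ as $k\to\infty$. So we can fix these choices such that
\begin{equation}\label{large}
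\int\sum_i\bar\alpha_i\{\gamma R^{\pi_i}+(1-\gamma)C^{\pi_i}\}\,d\xi\le\cL^\infty+\eps/2 .
\end{equation}

The rule $\tilde a$ follows $a$ for the first $M$ patients and uses the coin $(1/2,0)$ for the next $k$. It then draws $i$ with probability $\alpha_i(\hat Q)$ and uses $\pi_i$ from then on. For $m\le M$ it reports what $a$ reports. For $m>M$ it reports
\[
D=\frac m{m-M}\sum_{M<j\le m}\phi_j,
\]
where $\phi_j$ is the statistic of the coin used for patient $j$.

The variables $\phi_j-\tau(Q)$ are martingale differences, bounded by a constant $B\ge1$ that does not depend on $M$ or $a$. This gives (R1), and (R3) follows from Burkholder's inequality. As $m\to\infty$, $R_m\to\sum_i\bar\alpha_iR^{\pi_i}$ and $C_m\to\sum_i\bar\alpha_iC^{\pi_i}$ uniformly in $Q$. Each $R_m$ and $C_m$ is continuous, so (R2) holds. For $m>M$, both $R_m$ and $C_m$ are at most $B^2m/(m-M)$. With the summable weights $q_m=\int\kappa_m\,d(\Gamma+\eta)$, \eqref{large} gives
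\[
\cL(\tilde a)\le\cL_M(a)+\cL^\infty+\frac\eps2+B^2\sum_{m>M}\frac{mq_m}{m-M}.
\]
It remains to show that the last sum has lower limit 0 as $M\to\infty$. Its terms with $m>2M$ total at most $2\sum_{m>2M}q_m\to0$. Let $u_M$ be the total of the other terms. Then
\[
\sum_{M\ge2}\frac{u_M}{M\log M}\le\sum_mq_m\sum_{\max(2,m/2)\le M<m}\frac2{(m-M)\log M}<\infty,
\]
because the inner sum is bounded in $m$. Since $\sum1/(M\log M)$ diverges, $\liminf u_M=0$.
\end{proof}

\begin{lemma}\label{suff}
Suppose that a rule is tame up to every $M$, and that $C(\nu,Q)\le c(Q)$ for all $Q$ and all finite $\nu$. Then
\[
V(\Gamma)\le\Var_\Gamma\tau+\int_{\nu<\infty}R\,d\Gamma+\int_{\nu=\infty}v(Q)\,d\Gamma .
\]
\end{lemma}
\begin{proof}
We have $\cL_M\le\int_{\nu<\infty}R\,d\Gamma+\int_{\nu<\infty}c\,d\eta$. By Lemma \ref{info}(c), $\cL^\infty\le\int_{\nu=\infty}v\,d\Gamma+\int_{\nu=\infty}c\,d\eta$. Apply Lemmas \ref{mult} and \ref{extend}.
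\end{proof}

\begin{lemma}\label{pilot}
Fix $j$, $\eps\in(0,1)$ and $\alpha>0$. From $\lfloor\eps n\rfloor$ patients treated independently with probability $\rho_0$, one can compute $\hat v_j\ge0$ such that $\sup_PP[|\hat v_j-v_j\{\Gamma_n(P)\}|>\alpha]\to0$.
\end{lemma}
\begin{proof}
Put $F=R^{(j)}+\tau^2$, so that $v_j\{\Gamma_n(P)\}=\int F\,d\Gamma_n(P)-\tau(P)^2$. The function $F(0,Q)=E_{1,Q}D^2$ has the form $\int\chi_0\,dQ_0+\int\chi_1\,dQ_1$ with $\chi_w\ge0$. Taking $Q$ degenerate shows that the $\chi_w$ are bounded. So inverse-probability-weighted means estimate $\int F(0,Q)\,d\Gamma_n(P)$ and $\tau(P)$ consistently, uniformly in $P$.

The remainder $F(\nu,Q)-F(0,Q)$ is continuous and vanishes at $\nu=0$. By the Stone--Weierstrass theorem, it is a uniform limit of finite sums of functions
\[
x(\nu)\,\Pi(Q),\qquad\Pi(Q)=\prod_{i=1}^l\int\varphi_i\,dQ_{w_i},
\]
with $\varphi_i$ continuous, $x$ continuous on $[0,\infty]$, and $x(0)=0$. Adding factors equal to 1, we may assume $l\ge2$. It suffices to estimate the integral of one such function to any given accuracy.

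Use only a Poisson number of the patients, with mean $\eps n/2$. That many are available with probability tending to 1. The stratum counts $N_s$ are then independent Poisson variables. If $N_s\ge l$, split stratum $s$ into $\lfloor N_s/l\rfloor$ disjoint groups of $l$ patients. Each group gives a bounded unbiased estimate of $\Pi(Q^s)$ by inverse probability weighting. Let $U_s$ be their average.

For an eventually constant sequence $(\beta_m)$ that vanishes for $m<l$, the statistic $2(\eps n)^{-1}\sum_sN_s\beta_{N_s}U_s$ has mean
\[
\int x_\beta(\nu)\Pi(Q)\,d\Gamma_n(P),\qquad x_\beta(\nu)=\sum_m\beta_m\kappa_m(\eps\nu/2).
\]
Set $x_\beta(\infty)=\lim\beta_m$. The map $m\mapsto m\beta_m$ is Lipschitz, and $\Var(U_s\mid N_s)=O(1/N_s)$. So each summand has variance $O(EN_s)$, and the statistic has variance $O(1/n)$ uniformly in $P$.

Finally, the functions $x_\beta$ are uniformly dense among the possible $x$. By the Hahn--Banach theorem, it suffices to show that a finite signed measure $\varsigma$ on $(0,\infty]$ that annihilates them is zero. Take $\beta$ with one nonzero entry. This shows that the Laplace transform of $\nu^{l-1}\varsigma(d\nu)$ on $(0,\infty)$ has all derivatives zero at $\eps/2$. The transform is analytic on the right half-plane, so $\varsigma$ vanishes on $(0,\infty)$. Taking $\beta_m=I\{m\ge l\}$ shows that $\varsigma$ has no mass at $\infty$. Replacing the resulting estimate by its positive part completes the proof.
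\end{proof}

\end{document}
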